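# Universal Sketching for Change-Point Estimation: A Sharp Spacing Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—A $p$-dimensional stream with a dense, unknown background is observed through one linear sketch per time step in Gaussian noise. Reusing sketching vectors cancels the background and exposes a sparse change, but the best period of reuse depends on the sparsity $k$. We determine the cost of serving all $k\le K$ with one design, for $K\to\infty$, $K=o(p)$ and a polynomial time horizon. The nonzero entries of a change have magnitude at least $\sqrt{s/k}$, where $s$ is a fixed signal-to-noise ratio. The change must be estimated whenever the stream is constant for $\ell(k)$ steps on both sides of it, whatever happens elsewhere. Over all non-adaptive designs, the sharp threshold among spacings proportional to $k\log(p/k)$ is $\ell(k)=k\log(p/k)\log_2K/G(s)$, where $G(s)=\sum_{i\ge0}2^{-i-1}\log(1+2^is)$. More generally, $G(s)$ is a total rate that the sparsity levels must share. The threshold is attained by nested repetition and exhaustive search, with bounded localization error. For $k\ge\log K$, feedback removes the factor $\log K$.**

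***Index Terms*—streaming data, change-point estimation, sketching, universal designs, Kraft inequality**

## I. Introduction

Imaging systems and sensor networks often produce data faster than it can be stored. The data vectors are typically dense, while the events of interest alter few coordinates. Chi and Wu [1] showed that such events can be found from a single sketch per time step. They cycle through $m$ Gaussian sketching vectors and subtract sketches taken $m$ steps apart. The background cancels, and a compressed sensing problem for the change remains. Their method handles multiple changes that are more than $2m$ steps apart, and they ask for the trade-offs between localization, sketching complexity and signal-to-noise ratio (SNR).

The period $m$ must be fixed before the changes are seen. A $k$-sparse change calls for about $2k\log(p/k)/\log(1+s)$ differences at SNR $s$ [2]. A short period therefore cannot resolve a change of many coordinates, and a long period mixes together small changes that occur in quick succession. Real streams contain both kinds. One would like a single design that recovers each change as soon as its own spacing is adequate for its own sparsity. Guarantees of this type are available for detection in fully observed streams [3].

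In this paper we find what such a design can achieve. Call $k\log(p/k)/\ell(k)$ the *rate* at sparsity $k$, where $\ell(k)$ is the required spacing. At fixed SNR, and for rates that vary slowly with $\log k$, we show that the rates at $k=1,2,4,\dots,K$ can sum to any number below $G(s)$ and to no number above it. The converse covers every non-adaptive design and rests on a trace inequality for the matrix harmonic mean. The matching design is optimal simultaneously for all SNRs in a given compact range. If instead the sensor may react to its own alarms, reversing the order of its sketching vectors recovers the performance of a tuned period for all $\log K\le k\le K$ at once.

Section II formulates the problem. Section III presents the scheme, the theorems and their proofs, and related work. Section IV evaluates the threshold, and Section V concludes.

## II. Problem Formulation and Backgrounds

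### A. Data stream model

A stream is an arbitrary sequence $\beta_1,\dots,\beta_n\in\mathbb R^p$. A time $t$ is a change-point if $\Delta=\beta_{t+1}-\beta_t\ne0$. It is a *$(k,s,\ell)$-change* if

- $\Delta$ has exactly $k$ nonzero entries, each of magnitude at least $\sqrt{s/k}$;
- $\ell\le t\le n-\ell$, and the stream is constant on $(t-\ell,t]$ and on $(t,t+\ell]$.

Non-integer spacings $\ell$ are rounded up. Nothing is assumed about $\beta_t$ itself, or about the stream outside this window.

### B. Sketching framework

We observe
$$y_t=x_t^T\beta_t+\epsilon_t,\qquad \mathbb E\|x_t\|^2\le p,\tag{1}$$
where the $\epsilon_t$ are i.i.d. $\mathcal N(0,1/2)$. This is the model of [1], rescaled so that a standard Gaussian vector used on both sides of a change gives a difference with SNR $\|\Delta\|^2\ge s$.

A *scheme* consists of a design $X=(x_1,\dots,x_n)$ and a decoder. It is *non-adaptive* if $X$ is drawn from an arbitrary joint law, independently of the stream and the noise. In a *feedback* scheme, $x_t$ may depend on earlier sketches. The decoder sees $(X,y)$ and reports a list of pairs $(\hat t,\hat\Delta)$.

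A scheme *$\varepsilon$-recovers* a class of changes if the following holds for every stream and each change $t$ of that class. With probability at least $1-\varepsilon$, the report nearest in time to $t$ satisfies $\|\hat\Delta-\Delta\|^2\le\varepsilon s$.

### C. Notation and preliminaries

Throughout, $p\to\infty$, $K\to\infty$, $K/p\to0$ and $1\le k\le K$. Logarithms are natural unless marked. Put
$$L_k=k\log(p/k),\qquad \Lambda=\log_2K,\qquad \theta_k=\log k/\log K.$$
For large $p$, $L_k$ is increasing in $k$, and $k=o(L_k)$ uniformly. Since $1\le\log p/\log(p/k)\le1+\log K$,
$$\log_2L_k=\log_2k+\log_2\log p+O(\log\Lambda).\tag{2}$$
The usual binomial bounds give
$$\binom pk\ge e^{L_k},\qquad \binom pj\le e^{(j/k)L_k+k}\quad(j\le k).\tag{3}$$

The function
$$G(s)=\sum_{i\ge0}2^{-i-1}\log(1+2^is)$$
is increasing and concave, with $G(0)=0$ and
$$2G(s)-G(2s)=\log(1+s).\tag{4}$$
Moreover $G(s)\sim\frac s2\log_2(1/s)$ as $s\to0$, and $G(s)=\log(2s)+o(1)$ as $s\to\infty$. It acts on positive semidefinite matrices through their eigenvalues.

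The harmonic mean of positive definite matrices is $H(A,B)=2(A^{-1}+B^{-1})^{-1}$. It satisfies [4]
$$v^TH(A,B)v=\min_{u_2-u_1=v}\left\{2u_1^TAu_1+2u_2^TBu_2\right\}.\tag{5}$$

## III. Change-point Detection and Estimation

Fix an SNR range $0<s_0\le s_1<\infty$ and a continuous positive probability density $w$ on $[0,1]$. The density specifies how the total rate is divided among sparsity levels. We extend it to $\mathbb R$ by its boundary values. The scheme has three constant parameters: a depth $r$, a large even integer $q$, and a grid width $\delta$. Let $h$ be the least multiple of $q$ exceeding $\sqrt{\log K}\log p$.

*Pilots.* Times congruent to $0$ modulo $q$ are *alarm pilots*, and times congruent to $1$ are *check pilots*. Each family cycles through its own $h/q$ independent $\mathcal N(0,I_p)$ vectors, so that $x_{u+h}=x_u$ at pilot times. All other times are *data slots*.

*Lanes.* For each integer $j\in[-\sqrt\Lambda,\Lambda+\sqrt\Lambda]$, create $\lceil qw(j/\Lambda)\rceil$ lanes. For large $p$, their total number $N$ satisfies $(q-1)\Lambda\le N\le(q+2)\Lambda$. Data slots are dealt to the lanes in rotation. Independently of the others, a lane with index $j$ draws $U$ uniformly from $[0,1]$ and sets the lags
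$$m_i=q^i\lceil2^{j+U}\log p\rceil,\qquad 0\le i<r.$$
It numbers its slots by consecutive integers $\zeta$, starting from an offset uniform on $\{0,\dots,2m_{r-1}-1\}$. Define the digits $\alpha_i(\zeta)=\lfloor\zeta/m_i\rfloor\bmod2$. Slot $\zeta$ uses the sketching vector
$$g_{\pi(\zeta)},\qquad \pi(\zeta)=\zeta-\sum_{i<r}\alpha_i(\zeta)m_i,$$
where each lane has its own i.i.d. sequence of $\mathcal N(0,I_p)$ vectors $g$.

*Pairs.* A slot with $\alpha_0(\zeta)=\dots=\alpha_i(\zeta)=0$ is the base of a *level-$i$ pair*
$$P^-=\Big\{\zeta+\sum_{e\in E}m_e:\ E\subseteq\{0,\dots,i-1\}\Big\},\qquad P^+=P^-+m_i.$$
Since $2m_e$ divides $m_{e+1}$, adding $m_e$ when digit $e$ is zero changes no other digit. All $2^{i+1}$ slots of a pair therefore use the same vector $g$.

Given $\tau$ and $\ell$, put $\lambda=(1-2/q)\ell/N$. A pair is *usable* if $2\lambda/q<m_i\le2\lambda$, the slots of $P^-$ occur during $(\tau+h-\ell,\tau]$, and those of $P^+$ occur during $(\tau+h,\tau+\ell]$. If a change of spacing $\ell$ lies in $[\tau,\tau+h)$, a usable pair gives
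$$2^{-i/2}\Big(\sum_{P^+}y-\sum_{P^-}y\Big)=2^{i/2}g^T\Delta+\xi,\qquad \xi\sim\mathcal N(0,1).\tag{6}$$

The decoder proceeds as follows.

- **Thresholding:** At alarm pilots, let $z_u=y_u-y_{u-h}$. For $\tau=h,\dots,n-2h$, raise an alarm at $\tau$ if the average of $z_u^2$ over $u\in(\tau,\tau+h]$ exceeds $1+s_0/2$ and there was no alarm in $[\tau-2h,\tau)$. Each alarm produces one report.
- **Localization:** Let $\hat t\in[\tau,\tau+h]$ minimize the sum of $\mathbf 1\{|z_u|>1\}-c_0$ over alarm pilots $u\in(\tau,\hat t\,]$. Here $c_0$ is the average of $\mathbb P(|Z|>1)$ and $\mathbb P(\sqrt{1+s_0}\,|Z|>1)$, for $Z\sim\mathcal N(0,1)$.
- **Candidates:** For every $k\le K$ and $\ell\le n$, fit the measurements (6) of the usable pairs by least squares. The fit is over vectors with at most $k$ nonzero entries, all multiples of $\delta/\sqrt k$. If there is no minimizer, take zero.
- **Selection:** Report the candidate $v$ that minimizes the sum of $(y_{u+2h}-y_u-x_u^Tv)^2$ over check pilots $u\in(\tau-h,\tau]$.

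The idea is that a repetition at lag $m$ mainly serves spacings comparable to $m$. It does not fit into a much shorter window, and few such repetitions straddle the center of a much longer one. Each octave of spacings therefore needs its own lanes. A vector that has been repeated can serve again at a longer lag, with half as many pairs and twice the SNR. These successive uses give the terms of $G(s)$.

### A. Performance Analysis

**Theorem 1** (Sharp threshold). *Let $K\to\infty$, $K=o(p)$ and $\eta\in(0,1)$. For a continuous positive probability density $w$ on $[0,1]$, define*
$$\ell^\star(k,s)=\frac{k\log(p/k)\,\log_2K}{w(\theta_k)\,G(s)}.$$

*(a) Fix $\varepsilon>0$ and $0<s_0\le s_1<\infty$, and assume $\log n=O(\log p)$. For suitable $r,q,\delta$ and all large $p$, the scheme above $\varepsilon$-recovers the $(k,s,(1+\eta)\ell^\star(k,s))$-changes for all $k\le K$ and $s\in[s_0,s_1]$. The event of probability $1-\varepsilon$ can be taken to include $|\hat t-t|\le C$, where $C$ depends only on $w,\eta,\varepsilon,s_0,s_1$. With probability $1-o(1)$, every reported time is within $2h$ of a change-point.*

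*(b) Fix $s>0$ and $\varepsilon<\eta/3$, and assume $n\ge2\ell^\star(K,s)$. For all large $p$, no non-adaptive scheme $\varepsilon$-recovers the $(k,s,(1-\eta)\ell^\star(k,s))$-changes for all $\log K\le k\le K$. This holds even if the decoder is told $t$ and $k$, and only streams with $\max_u\|\beta_u\|\le\log K$ are considered.*

The theorem determines a whole region of trade-offs. For continuous positive $\rho$, the spacing profile $\ell(k)=L_k\Lambda/\rho(\theta_k)$ is attainable for every $\varepsilon$ if
$$\int_0^1\rho(\theta)\,d\theta<G(s),$$
and is unattainable for small $\varepsilon$ if the inequality is strictly reversed. The localization error stays bounded as the spacing grows, whereas the bound in [1] is the window length.

### B. Proof of the Lower Bound

The main step bounds the information shared by two adjacent windows by the decrease of a potential when they are merged.

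**Lemma 1.** *For positive definite $A,B$ and $H=H(A,B)$,*
$$\log\det(I+H)\le\operatorname{tr}G(A)+\operatorname{tr}G(B)-\operatorname{tr}G(A+B).$$

*Proof.* Let
$$D(A,B)=\log\det(I+A)+\log\det(I+B)-\log\det(I+A+B).$$
We first show that $D(A,B)\ge D(H,H)$. Put $U=I+A^{-1}$, $V=I+B^{-1}$ and $W=(U+V)/2=I+H^{-1}$. From
$$I+A+B=(I+A)(I-U^{-1}V^{-1})(I+B)$$
we get $D(A,B)=-\sum_i\log(1-\sigma_i^2)$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $U^{-1/2}V^{-1/2}$. Likewise $D(H,H)=-\sum_i\log(1-\omega_i^2)$, where $\omega_1\ge\omega_2\ge\cdots$ are the eigenvalues of $W^{-1}$.

The generalized eigenvalues of the Rayleigh quotient
$$\frac{2u^Tv}{u^TUu+v^TVv}$$
are $\pm\sigma_i$. On the subspace $u=v$ the quotient is $u^Tu/u^TWu$, with eigenvalues $\omega_i$. The Courant–Fischer theorem gives $\sigma_i\ge\omega_i$, which is a form of the inequality in [5]. Hence $D(A,B)\ge D(H,H)$.

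The right side of the lemma equals $\sum_{i\ge0}2^{-i-1}D(2^iA,2^iB)$. It is therefore at least
$$\sum_{i\ge0}2^{-i-1}D(2^iH,2^iH)=\operatorname{tr}\,[2G(H)-G(2H)]=\log\det(I+H),$$
by (4). □

A *test stream* with center $t$ and spacing $\ell$ equals $b-\Delta/2$ on $(t-\ell,t]$, equals $b+\Delta/2$ on $(t,t+\ell]$, and is zero elsewhere. Here $b\sim\mathcal N(0,I_p/(4\kappa p))$ for some $\kappa>0$. The change $\Delta$ is independent of $b$ and has any law with $\mathbb E\Delta\Delta^T\preceq(s/p)I_p$.

**Theorem 2** (Kraft inequality). *Fix any non-adaptive design, and let $2^J\le n$. For $0\le j<J$, let $\bar I_j$ be the mutual information $I(\Delta;y\mid X)$ for a test stream of spacing $2^j$, averaged over the centers $t<2^J$ that are odd multiples of $2^j$. The law of $\Delta$ may depend on $j$. Then for every $\mathcal J\subseteq\{0,\dots,J-1\}$,*
$$\sum_{j\in\mathcal J}2^{-j}\bar I_j\le G(s)+2|\mathcal J|\,G(\kappa s).$$

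*Proof.* For an interval $T$ put $A_T=\frac sp\sum_{u\in T}x_ux_u^T$. Fix $X$, a center $t$ and $\ell=2^j$, and write $A=A_{(t-\ell,t]}$ and $B=A_{(t,t+\ell]}$. Sketches outside the window are pure noise. Those inside depend on $b$ and $\Delta$ only through their projections on the span of the window's sketching vectors. We work in this span, which has dimension at most $2\ell$.

Let $X_0$ have these vectors as rows. Let $X_1$ be $X_0/2$ with the signs of the first $\ell$ rows reversed. The observations are $X_1\Delta+(X_0b+\epsilon)$, and the term in parentheses is Gaussian with some covariance $\Sigma$. Gaussian inputs maximize mutual information, so the information about $\Delta$ is at most $\frac12\log\det(I+F)$, where $F=\frac spX_1^T\Sigma^{-1}X_1$. By the Woodbury identity,
$$\begin{aligned}v^TFv&=\frac sp\min_u\left\{2\|X_1v+X_0u\|^2+4\kappa p\|u\|^2\right\}\\&=\min_{u_2-u_1=v}\left\{2u_1^TAu_1+2u_2^TBu_2+\kappa s\|u_1+u_2\|^2\right\}.\end{aligned}$$
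Since $\|u_1+u_2\|^2\le2\|u_1\|^2+2\|u_2\|^2$, formula (5) gives $F\preceq H(A+\kappa sI,B+\kappa sI)$. Apply Lemma 1, and use $G(x)\le G(x+\kappa s)\le G(x)+G(\kappa s)$. The information is then at most
$$\tfrac12\left[\operatorname{tr}G(A)+\operatorname{tr}G(B)-\operatorname{tr}G(A+B)\right]+2\ell\,G(\kappa s).$$

Let $\phi_j$ be the average of $2^{-j}\,\mathbb E\operatorname{tr}G(A_T)$ over the dyadic intervals $T\subseteq(0,2^J]$ of length $2^j$. Averaging the last bound over $X$ and $t$ yields
$$2^{-j}\bar I_j\le\phi_j-\phi_{j+1}+2G(\kappa s).$$
The $\phi_j$ do not depend on $\kappa$, so letting $\kappa\to0$ shows that they are nonincreasing. They are nonnegative, and $\phi_0\le G(s)$ by (1) and Jensen's inequality. Summing over $\mathcal J$ completes the proof. □

*Proof of Theorem 1(b).* Let $\Delta$ be uniform over the vectors with $k$ entries equal to $\pm\sqrt{s/k}$ and all others zero. Then $\mathbb E\Delta\Delta^T=(s/p)I_p$. If two such vectors lie in one ball of squared radius $\varepsilon s$, at most $2\varepsilon k$ elements of one support are missing from the other. By (3), every such ball has probability at most $\exp\{-(1-2\varepsilon)L_k+2k\}$. Fano's inequality shows that an estimate with $\mathbb P(\|\hat\Delta-\Delta\|^2\le\varepsilon s)\ge1-\varepsilon-o(1)$ has
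$$I(\Delta;\hat\Delta)\ge(1-3\varepsilon-o(1))L_k.\tag{7}$$

Put $\ell(k)=(1-\eta)\ell^\star(k,s)$, $k_0=\lceil\log K\rceil$ and
$$\mathcal J=\{j:\ell(k_0)\le2^j<\ell(K)\},\qquad J=1+\max\mathcal J.$$
Then $2^J\le n$. For $j\in\mathcal J$, let $k_j$ be the largest $k\le K$ with $\ell(k)\le2^j$. We have $\ell(k+1)/\ell(k)\to1$ uniformly for $k_0\le k<K$, so $\ell(k_j)=(1-o(1))2^j$. By (2), $\mathcal J$ is an interval of $\Lambda+O(\log\Lambda)$ integers, and $\theta_{k_j}=(j-\min\mathcal J)/\Lambda+o(1)$ uniformly. Hence
$$\sum_{j\in\mathcal J}2^{-j}L_{k_j}=\frac{(1+o(1))G(s)}{(1-\eta)\Lambda}\sum_{j\in\mathcal J}w(\theta_{k_j})\longrightarrow\frac{G(s)}{1-\eta}.$$

At scale $j$, use test streams with the prior above, $k=k_j$ and $\kappa=(\log K)^{-2}$. Their centers are $(k_j,s,\ell(k_j))$-changes. Since $\|b\|$ concentrates at $\frac12\log K$, these streams satisfy $\max_u\|\beta_u\|\le\log K$ with probability $1-o(1)$. A scheme as in (b) would therefore have $\bar I_j\ge(1-3\varepsilon-o(1))L_{k_j}$ by (7). Also $|\mathcal J|G(\kappa s)=O(\log\log K/\log K)\to0$. Theorem 2 then forces $1-3\varepsilon\le1-\eta$, a contradiction. □

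The proof has two further consequences.

- It applies to streams with a single change if the decoder, like the filter in [1], uses only the $2\ell(k)$ sketches around that change.
- The factor $\log K$ persists when every change in the stream is $K$-sparse. Placing the stream on $K$ uniformly chosen coordinates turns a scheme for such streams into a scheme for arbitrary streams in dimension $K$. Part (b), with $w\equiv1$ and $(K,\lfloor K/\log K\rfloor)$ in place of $(p,K)$, gives the same bound with $k\log(K/k)$ in place of $L_k$.

### C. Proof of the Upper Bound

We count the usable pairs, analyze the least squares fit, and then analyze the pilots. All $o(1)$ terms are uniform in $k\le K$, $s\in[s_0,s_1]$, the stream and the time.

**Lemma 2.** *For given $\tau$ and $\ell$, distinct usable pairs use distinct Gaussian vectors. Moreover, fix $r$ and $\gamma\in(0,1)$, and let $q$ be sufficiently large. Let $\ell=\lceil(1+\eta)\ell^\star(k,s)\rceil$, and fix $\tau$ with $(\tau+h-\ell,\tau+\ell]\subseteq(0,n]$. For large $p$, with probability at least $1-\gamma$, the numbers $d_i$ of usable level-$i$ pairs satisfy*
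$$d_i\ge(1-\gamma)2^{-i}w(\theta_k)\,\ell/\Lambda\qquad\text{for all }i<r.$$

*Proof.* In each lane, at most one level has $2\lambda/q<m_i\le2\lambda$. A pair of that level lies in an aligned block of $2m_i$ slot numbers. Only one such block straddles $\tau$, and the digits above $i$ are constant on it. Distinct bases in this block thus have distinct labels $\pi(\zeta)$, which proves the first claim.

We have $\lambda\asymp L_k\to\infty$ and $h/N=o(\lambda)$. Count a lane's slots relative to time $\tau$. Up to $o(\lambda)$ slots at their ends, the two windows are $(-\lambda,0]$ and $(0,\lambda]$. When $m_i\le2\lambda$, the set $P^-$ has diameter at most $2m_i/q\le4\lambda/q$. So at least $\min(m_i,2\lambda-m_i)-5\lambda/q$ positions of the base place the pair inside the windows.

Put $x=q^i2^{j+U}\log p$, so that $|m_i-x|\le q^r=o(\lambda)$. Then at least $\lambda\psi_q(x/\lambda)$ positions would give a usable pair, where
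$$\psi_q(z)=\big(\min(z,2-z)-6/q\big)_+.$$
Over the random offset, the digits of any slot are independent fair bits. Each position is therefore a base with probability $2^{-i-1}$.

By (2), $\psi_q(x/\lambda)>0$ only if $j=\log_2k+O(\log\Lambda)$. All these indices occur in the design, each with at least $q(w(\theta_k)-o(1))$ lanes. Summing over $j$ and integrating over $U$ gives
$$\mathbb Ed_i\ge(1-o(1))\,2^{-i-1}q\lambda\,w(\theta_k)\int_0^2\frac{\psi_q(z)}{z\log2}\,dz.$$
As $q\to\infty$, the integral increases to $\int_0^2\frac{\min(z,2-z)}{z\log2}\,dz=2$. Also $q\lambda\ge\frac{q-2}{q+2}\,\ell/\Lambda$. For large $q$ it follows that $\mathbb Ed_i\ge(1-\gamma/2)2^{-i}w(\theta_k)\ell/\Lambda$.

The lanes are independent, and each contributes at most $2\lambda$ pairs. Thus
$$\frac{\operatorname{Var}d_i}{(\mathbb Ed_i)^2}\le\frac{2\lambda}{\mathbb Ed_i}\le\frac{2^{r+1}}{(q-1)\min w}.$$
Chebyshev's inequality and a union bound over $i<r$ finish the proof. □

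**Lemma 3.** *Fix $r$ and $\eta_0,\varepsilon_0>0$, and let $\delta$ be sufficiently small. Let $\Delta$ have exactly $k$ nonzero entries, each of magnitude at least $\sqrt{s/k}$. Observe $z_i=\sqrt{a_i}\,g_i^T\Delta+\xi_i$ for $i\le d$, with independent standard Gaussian $g_i,\xi_i$ and fixed $a_i\in\{1,2,4,\dots,2^{r-1}\}$. Put $\mathcal I(x)=\frac12\sum_i\log(1+a_ix)$, and assume $\mathcal I(s)\ge(1+\eta_0)L_k$. Then, with probability $1-o(1)$, the least squares fit over the $k$-sparse vectors of $(\delta/\sqrt k)\mathbb Z^p$ has squared error at most $\varepsilon_0$.*

*Proof.* The constants $c,C$ below do not depend on $\delta$. The hypothesis gives $L_k\le Cd$, so $d\to\infty$ and $k=o(d)$. In particular a minimizer exists almost surely. Let $Q(v)$ be the residual sum of squares, and say that $v$ *fits* if $Q(v)\le(1+\delta)d$.

Rounding $\Delta$ to the grid moves it by at most $\delta/2$. If $2^r\delta<1$, the rounded vector therefore fits with probability $1-o(1)$. It remains to show that no grid vector with $\|v-\Delta\|^2>\varepsilon_0$ fits.

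We use two facts. By comparing volumes, for $R\ge1$ at most $(7R/\delta)^k$ grid vectors supported in a given $k$-set lie within distance $R$ of $\Delta$. Also, for $W\sim\mathcal N(0,\sigma^2)$,
$$\mathbb Ee^{-(u+W)^2/2}=(1+\sigma^2)^{-1/2}\exp\Big\{-\frac{u^2}{2(1+\sigma^2)}\Big\}.\tag{8}$$

*Distant vectors.* By (8) and Markov's inequality, $v$ fits with probability at most $e^d\|v-\Delta\|^{-d}$. The shell $2^j<\|v-\Delta\|\le2^{j+1}$ contributes at most
$$\binom pk(14\cdot2^j/\delta)^ke^d\,2^{-jd}\le e^{Cd}2^{-jd/2}$$
for large $p$. Hence there is a constant $R$, independent of $\delta$, such that with probability $1-o(1)$ no $v$ with $\|v-\Delta\|>R$ fits.

*Remaining vectors.* Suppose $\varepsilon_0<\|v-\Delta\|^2\le R^2$. Let $M=\operatorname{supp}\Delta\setminus\operatorname{supp}v$, $\mu=\|\Delta_M\|^2$ and $\nu=\|v-\Delta\|^2-\mu$. The $i$th residual is $u_i+W_i$, where
$$u_i=\sqrt{a_i}\,g_i^T\Delta_M+\xi_i\sim\mathcal N(0,1+a_i\mu),\qquad W_i\sim\mathcal N(0,a_i\nu).$$
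These are independent, since they involve disjoint coordinates of $g_i$.

Let $E_M$ be the event that $\sum_{i:a_i=a}\big(u_i^2/(1+a\mu)-1\big)\ge-\delta d$ for each of the $r$ values of $a$. The chi-square lower tail gives $\mathbb P(E_M^c)\le re^{-\delta^2d/4}$. There are only $2^k$ sets $M$, so all the $E_M$ hold with probability $1-o(1)$. Conditioning on the $u_i$ and applying (8) and Markov's inequality gives
$$\mathbb P(v\text{ fits},E_M)\le\exp\Big\{C\delta d-\mathcal I(\mu)-\frac12\sum_if\Big(\frac{1+a_i\mu}{1+a_i\nu}\Big)\Big\},\tag{9}$$
where $f(x)=x-1-\log x\ge0$.

Let $j=|M|$ and $\vartheta=\min(1,\mu/s)$. The lower bound on the entries of $\Delta$ gives $j/k\le\vartheta$. Since $\mathcal I$ is concave and increasing,
$$\mathcal I(\mu)-(j/k)L_k\ge\vartheta\,(\mathcal I(s)-L_k)\ge c\,\vartheta d.$$
If $\mu\ge\varepsilon_0/3$, then $\vartheta\ge c$. Otherwise $\nu-\mu>\varepsilon_0/3$, and every term $f$ in (9) is at least $c$. In both cases (9) is at most $\exp\{-(j/k)L_k-cd+C\delta d\}$.

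A vector with $|M|=j$ has at most $j$ nonzero entries outside $\operatorname{supp}\Delta$. By (3), the number of such vectors within distance $R$ is at most
$$2^k\binom pj(7R/\delta)^k\le e^{(j/k)L_k+o(d)}.$$
For small $\delta$, the union bound over these vectors and over $j\le k$ tends to zero. □

**Lemma 4.** *Assume $\log n=O(\log p)$. With probability $1-o(1)$, every alarm is within $h$ of a change-point. Let $t$ be a $(k,s,\ell)$-change with $s\ge s_0$ and $\ell\ge5h$, and let $i\ge1$. The following hold with probability at least $1-Ce^{-ci}-o(1)$, where $c,C$ depend only on $s_0$:*

1. *There is exactly one alarm $\tau$ in $[t-\ell+h,t+\ell-h]$, and $\tau\le t<\tau+h$.*
2. *Its report is the one nearest to $t$, and $|\hat t-t|\le qi$.*
3. *$1+\|\hat\Delta-\Delta\|^2\le(1+o(1))(1+\|v-\Delta\|^2)$ for every candidate $v$ of this alarm.*

*Proof.* If the stream is constant on $(\tau-h,\tau+h]$, the statistic at $\tau$ averages $h/q$ independent $\chi^2_1$ variables. Since $h/\log n\to\infty$, with probability $1-o(1)$ no such statistic exceeds the threshold. At $\tau=t$ the $z_u$ are i.i.d. $\mathcal N(0,1+\|\Delta\|^2)$, so the threshold is exceeded with probability $1-o(1)$. All exceedances in $[t-\ell+h,t+\ell-h]$ then lie in $(t-h,t+h)$. The first occurs no later than $t$, raises an alarm, and suppresses the others. This proves item 1. Every other report is more than $\ell-2h$ from $t$.

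The summands in the localization step are bounded. On $(t-h,t]$ they are independent with mean at most $-c$, and on $(t,t+h]$ they are independent with mean at least $c$. By Hoeffding's inequality, outside an event of probability $Ce^{-ci}$, every sum of $i$ or more consecutive terms adjacent to $t$ has the sign of its mean. This proves item 2.

The check pilots are independent of $\tau$ and of the candidates. Conditionally on these, the selection score of $v$ has the law of $(1+\|v-\Delta\|^2)\chi^2_{h/q}$. There are at most $nK$ candidates, and $h/\log(nK)\to\infty$. So with probability $1-o(1)$, all scores are within a factor $1\pm o(1)$ of their means. This proves item 3. □

*Proof of Theorem 1(a).* Choose $\gamma\le\varepsilon/3$ with $(1-\gamma)^2(1+\eta)\ge1+\eta/2$. Choose $r$ so that the first $r$ terms of $G(s)$ sum to at least $(1-\gamma)G(s)$ on $[s_0,s_1]$. Take $q$ from Lemma 2. Take $\delta$ from Lemma 3, with $\eta_0=\eta/2$ and $\varepsilon_0=\varepsilon s_0/2$. In Lemma 4, take $i$ so that $Ce^{-ci}\le\varepsilon/3$.

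Consider a change with spacing $\ell=\lceil(1+\eta)\ell^\star(k,s)\rceil$. Since $\ell\ge c\log K\log p$, we have $h=o(\ell)$, and Lemma 4 applies. Condition on the alarm pilots, which determine $\tau$ and are independent of the lanes. By Lemma 2, with probability at least $1-\gamma$ over the lags and offsets,
$$\frac12\sum_{i<r}d_i\log(1+2^is)\ge(1-\gamma)^2\,\frac{w(\theta_k)\ell}{\Lambda}\,G(s)\ge(1+\eta/2)L_k.$$
Given the lags and offsets, the measurements (6) are independent and have the form required by Lemma 3. The candidate indexed by this $(k,\ell)$ therefore has squared error at most $\varepsilon s_0/2$ with probability $1-o(1)$. By Lemma 4, the selected candidate has squared error at most $\varepsilon s_0$, and $|\hat t-t|$ is bounded by a constant. The total failure probability is at most $2\varepsilon/3+o(1)$. The last claim follows from Lemma 4, because each report is within $h$ of its alarm. □

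### D. Sketching with Feedback

Keep the pilots and the decoder, and replace the lanes by one i.i.d. sequence $(g_i)_{i\in\mathbb Z}$ of $\mathcal N(0,I_p)$ vectors. A pointer moves one position along this sequence at each data slot. For every alarm $\tau$, it reverses direction at time $\tau+h$, when the alarm becomes known. The candidate indexed by $(k,\ell)$ pairs each data slot in $(\tau+3h-\ell,\tau]$ with the next use of the same vector, if there is one.

**Theorem 3** (Feedback). *Let $K\to\infty$, $K=o(p)$ and $\eta\in(0,1)$.*

*(a) Under the assumptions of Theorem 1(a), for suitable $q,\delta$ and large $p$, this scheme $\varepsilon$-recovers the $(k,s,\ell)$-changes with*
$$\ell=(1+\eta)\frac{2k\log(p/k)}{\log(1+s)}$$
*for all $\log K\le k\le K$ and $s\in[s_0,s_1]$.*

*(b) Fix $s>0$ and $\varepsilon<\eta/3$. Let $k\le K$, $\ell=\lceil(1-\eta)2L_k/\log(1+2s)\rceil$ and $n\ge2\ell$. For large $p$, no feedback scheme $\varepsilon$-recovers the $(k,s,\ell)$-changes.*

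*Proof.* (a) For $k\ge\log K$ we again have $h=o(\ell)$. The pointer depends only on the alarm pilots, so (1) and Lemma 4 remain valid. On the event in item 1 of that lemma, the only reversal in $[t-\ell+2h,t+\ell]$ occurs at $\tau+h$. The data slots in $(\tau+3h-\ell,\tau]$ then use distinct vectors, and each is next used during $(\tau+h,t+\ell]$.

Conditionally on the alarm pilots, this gives $(1-2/q-o(1))\ell$ independent measurements of the form in Lemma 3, with all $a_i=1$. For large $q$ they satisfy $\mathcal I(s)\ge(1+\eta/2)L_k$. Lemmas 3 and 4 conclude the argument as before.

(b) Let the stream equal $b$ up to time $\ell$ and $b+\Delta$ afterwards. Take $b\sim\mathcal N(0,I_p/(\kappa p))$, and let $\Delta$ be independent of $b$ with the prior used in (7). Let $\mathcal F$ consist of the scheme's internal randomness and the first $\ell$ sketches. Given $\mathcal F$, the vector $b$ is Gaussian with precision $\kappa pI+2\sum_{u\le\ell}x_ux_u^T$, and $\Delta$ is independent of it with its prior law. Later sketches depend on $\Delta$ only through $b+\Delta$. Hence
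$$\begin{aligned}I(\Delta;\hat\Delta)&\le\tfrac12\,\mathbb E\log\det\Big((1+\kappa s)I+\frac{2s}p\sum_{u\le\ell}x_ux_u^T\Big)\\&\le\frac{p\kappa s}2+\frac\ell2\log(1+2s).\end{aligned}$$
The second step uses subadditivity of $A\mapsto\log\det(I+A)$ and Jensen's inequality. Letting $\kappa\to0$ contradicts (7). □

The constants in the two parts differ by a factor of at most two. Together with Theorem 1(b), they show that feedback improves the optimal spacing by a factor of order $\log K$.

### E. Comparisons to Related Work

The sketching model and the cancellation of the background by repetition are due to Chi and Wu [1], who built on Soh and Chandrasekaran [6]. Our pilots are copies of their cyclic design. Cao et al. [7] study sketched sequential detection with a known pre-change distribution.

Later work on dense regression coefficients takes the design as given. Gao and Wang [8] project the coefficients out of an i.i.d. Gaussian design, which requires more than $p$ observations. Covariance scanning [9], [10] works with shorter segments, with guarantees that depend on the size of the coefficients. Our scheme is unaffected by the size of the background, and our converse ranges over all non-adaptive designs. We know of no earlier lower bound showing that different sparsity levels compete for such a design, and of no earlier appearance of $G(s)$ as a threshold.

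For a single regression problem with binary signals, the threshold $2k\log(p/k)/\log(1+s)$ is established by Reeves, Xu and Zadik [2] at sufficiently large SNR. Lemma 3 adapts arguments in the style of [2], [11], [12] to unequal gains and unknown amplitudes, and we do not regard its method as new. The selection step is cross-validation as in [13]. That detection needs far fewer sketches than estimation was shown in [14].

Summing information over dyadic scales is familiar from cell-probe lower bounds [15] and from the rate–immediacy barrier for tree codes [16]. For designs that only repeat vectors, the underlying count also resembles the working-set identities of [17]. Lemma 1 supplies a potential that handles arbitrary real designs in noise with no loss in the constant.

## IV. Numerical Examples

Take $w\equiv1$. The universal threshold exceeds the tuned spacing $2L_k/\log(1+s)$ by the factor $c(s)\log_2K$, where $c(s)=\log(1+s)/(2G(s))$. The table evaluates these asymptotic formulas and does not report simulations.

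| $s$ | $\frac12\log(1+s)$ | $G(s)$ | $c(s)$ |
|---|---|---|---|
| 0.1 | 0.048 | 0.266 | 0.18 |
| 1 | 0.347 | 1.179 | 0.29 |
| 10 | 1.199 | 3.060 | 0.39 |
| 100 | 2.308 | 5.305 | 0.43 |

We have $c(s)\to1/2$ as $s\to\infty$, and $c(s)\sim1/\log_2(1/s)$ as $s\to0$. Universality is cheaper at low SNR, where averaging repeated sketches loses little information and one vector can serve many scales.

## V. Conclusions

At fixed SNR, a non-adaptive design with one sketch per step has a total rate $G(s)$ to divide among sparsity levels. Nested repetition attains every continuous positive division of this rate in the limit. Treating all $k\le K$ equally costs a factor $c(s)\log_2K$ in spacing, and feedback removes this factor for $k\ge\log K$.

Three questions remain open. Our decoder uses exhaustive search, and we do not know whether the sharp constant is attainable in polynomial time. The constant with feedback is determined only within a factor of two. Finally, the converse uses the freedom of the stream outside the window, so it does not cover global decoders that are promised that every change is well separated.
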